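\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\Ppoly}{\mathrm{P/poly}}
\newcommand{\Ogrid}{\Omega_{\mathrm{grid}}}
\newcommand{\Opar}{\Omega_{\mathrm{par}}}
\newcommand{\Ocol}{\Omega_{\mathrm{col}}}

\title{The price of a global error bound for piecewise affine systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A consistent system of piecewise affine constraints has an error bound on every bounded set, and it can always be
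rewritten so that the error bound becomes global. We study how large the rewritten system must be when no new variables
are allowed. For $N \ge 2(d-1)$ two-term linear disjunctions in $\R^d$, $d \ge 2$, the smallest equivalent system of
disjunctions with a global error bound has $(\Theta(N/d))^{d-1}$ constraints in the worst case. For an explicit system
of size $O(n)$ and each fixed $h \ge 2$, the smallest such reformulation by $h$ layers of maxima and minima of affine
functions has size $2^{\Theta(n^{1/(h-1)})}$. For functions computed from the variables and the constant $1$ by sums,
differences, and positive parts, a reformulation of polynomial size always exists if and only if
$\NP \subseteq \Ppoly$. Finally, we construct linear complementarity problems of arbitrarily large order $N$ for which
no residual computed from the complementary variables by at most $2^{N^{1/9}}$ nondecreasing binary operations is within
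constant factors of the distance to the solution set.
\end{abstract}

\section{Introduction}

Piecewise affine functions can be written down in many ways. Each of them has a min-max, a max-min, and a DC (difference
of convex functions) representation \cite{GorokhovikZorko,Ovchinnikov}, and nested expressions can be much shorter than
any of these. There is even more freedom when such a function serves as a constraint, since very different functions
define the same feasible set.

Whether a constraint has an error bound depends on this choice. Hoffman \cite{Hoffman} proved that consistent systems of
linear inequalities have a global error bound. For nonconvex piecewise affine systems an error bound holds where the
residual is small \cite{Robinson} and on every bounded set \cite{Dolgopolik}, but it may fail on the whole space. Gowda
\cite{Gowda} characterised the global property by means of the recession function, and Dolgopolik \cite{Dolgopolik}
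extended this criterion to finite unions of polyhedral sets. When the global error bound fails, it is natural to look
for a better residual. This has been done most systematically for linear complementarity problems, for which various
residuals give global bounds under assumptions on the matrix
\cite{MangasarianShiau,MathiasPang,LuoTseng,LuoMangasarianRenSolodov,MangasarianRen}; see the survey \cite{Pang}.

The aim of this paper is to find out what such a change of residual costs in general. Our starting point is the proof of
\cite[Thm.~4]{Dolgopolik}. It shows that if the convex components with positive minimum are deleted from a min-max
representation, then the solution set does not change, while the error bound becomes global. Thus, for one function in
min-max form the bound on bounded sets \cite[Thm.~5]{Dolgopolik} can be upgraded to a global one for free. For a
\textit{system} of constraints, the subject of \cite[Sect.~5]{Dolgopolik}, the min-max form may be exponentially long.
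We ask whether there is a more economical upgrade.

We give sharp answers for three classes of reformulations in the original variables. If a system of $N \ge 2n$ two-term
disjunctions in $\R^{n+1}$ is to be replaced by a system of arbitrary disjunctions, then the number of constraints
needed in the worst case lies between $(N/4n)^n$ and $(33N/n)^n$ (Theorem~\ref{thrm:Disjunctions}). If one allows a
fixed number $h \ge 2$ of layers of maxima and minima, then for an explicit system of $9n$ two-term disjunctions the
optimal size is $2^{\Theta(n^{1/(h-1)})}$ (Theorem~\ref{thrm:Depth}). If sums, differences, and unlimited nesting are
allowed, then all systems with integer data have reformulations of polynomial size if and only if
$\NP \subseteq \Ppoly$ (Theorem~\ref{thrm:Programs}). Hence our superpolynomial lower bound for the last class is
conditional, but removing the condition would amount to proving $\NP \not\subseteq \Ppoly$. For complementarity problems
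we also obtain an unconditional lower bound for all residuals, piecewise affine or not, that are built from the
complementary variables by nondecreasing binary operations and estimate the distance from both sides
(Theorem~\ref{thrm:Monotone}).

None of these lower bounds restricts the error bound constant or the time spent on finding the reformulation. They show
that the result of \cite{Dolgopolik} on bounded sets cannot be improved within these classes: for our examples, every
piecewise affine reformulation below the stated size has an error bound constant of exact order $1/R$ on the ball of
radius $R$, just as the original system does.

We know of no earlier lower bounds on the size of reformulations with a global error bound. The paper \cite{Demmel}
deals with a different question, the cost of estimating the constant for linear equations. The closest results in spirit
are the lower bounds for knowledge compilation \cite{SelmanKautz}, for decompositions of constraint propagators
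\cite{Bessiere}, and for integer programs without additional variables \cite{KaibelWeltge}. Our counting argument in
Theorem~\ref{thrm:Disjunctions} is a relative of the hiding set argument from the last paper. We use Gowda's criterion
throughout, as well as the circuit lower bounds of H{\aa}stad \cite{Hastad} and Pudl\'{a}k \cite{Pudlak}. Two auxiliary
lemmas adapt known devices: the Lov\'{a}sz extension \cite{Lovasz} and the elimination of real coefficients by linear
programming \cite{Koiran,Maass}.

Section~\ref{sect:Preliminaries} fixes the notation and states the results that we quote. In Section~\ref{sect:Systems}
we introduce global residuals and construct the three systems on which the lower bounds rest. Section~\ref{sect:Size}
treats disjunctions (Subsection~\ref{subsect:Disjunctions}), expressions of bounded depth
(Subsection~\ref{subsect:Depth}), and general programs (Subsection~\ref{subsect:Programs}). Systems of equalities and
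inequalities in the standard forms and complementarity problems are considered in Section~\ref{sect:Applications}.

\section{Preliminaries}
\label{sect:Preliminaries}

Throughout, $\| \cdot \|$ is the $\ell_{\infty}$ norm, distances are measured in this norm, and $B_R$ is the closed ball
of radius $R$ centred at the origin. For $f \colon \R^d \to \R$ we write $S(f) = \{ x \mid f(x) \le 0 \}$ and
$[f]_+ = \max\{ f, 0 \}$. A function $f$ with $S(f) \ne \emptyset$ has an \textit{error bound} on a set $V$, if for
some $\tau > 0$
\[
  \tau \dist(x, S(f)) \le [f]_+(x) \quad \forall x \in V.
\]
We denote the supremum of such $\tau$ by $\tau(f, V)$. The error bound is \textit{global}, if $V = \R^d$. A system
$c_1 \le 0, \ldots, c_N \le 0$ is said to have an error bound, if $\max_i c_i$ has one. Two systems in the same
variables are \textit{equivalent}, if their solution sets coincide.

\begin{theorem}[Hoffman \cite{Hoffman}]
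If $f$ is the maximum of finitely many affine functions and $S(f) \ne \emptyset$, then $f$ has a global error bound.
\end{theorem}

A function is \textit{piecewise affine}, if $\R^d$ is a finite union of closed convex polyhedra on each of which the
function is affine.

\begin{theorem}[Gorokhovik--Zorko \cite{GorokhovikZorko}] \label{thrm:Forms}
Every piecewise affine function $f \colon \R^d \to \R$ can be written in each of the forms
\[
  \min_{i \in I} \max_{j \in J(i)} \ell_{ij}, \qquad
  \max_{i \in I} \min_{j \in J(i)} \ell_{ij}, \qquad
  \max_{i \in I} \ell_i + \min_{j \in J} \ell'_j
\]
with suitable finite families of affine functions. Conversely, all such expressions are piecewise affine.
\end{theorem}

We refer to these as the min-max, the max-min, and the DC form.

As in \cite{Gowda,Dolgopolik}, the \textit{recession cone} $0^+ Q$ of a nonempty set $Q$ is the set of all $z$ such that
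$Q$ contains $\{ x + \lambda z \mid \lambda \ge 0 \}$ for some $x$. For a nonempty polyhedron $\{ x \mid Ax \le b \}$ it
equals $\{ z \mid Az \le 0 \}$. If $Q$ is a finite union of nonempty polyhedra $Q_i$, then $0^+ Q = \bigcup_i 0^+ Q_i$.
In this case $0^+ Q$ is closed, and $Q \subseteq 0^+ Q + B_r$ for some $r$ by Motzkin's decomposition theorem
\cite[Sect.~19]{Rockafellar}.

The \textit{recession function} of a piecewise affine function is
$f^{\infty}(z) = \lim_{\lambda \to +\infty} f(\lambda z) / \lambda$. The map $f \mapsto f^{\infty}$ sends an affine
function to its linear part and commutes with sums, differences, maxima, and minima. In particular, $f - f^{\infty}$ is
bounded. The next result is Gowda's criterion applied to $[f]_+$; it is also the case $V = \R^d$ of
\cite[Thm.~9]{Dolgopolik}.

\begin{theorem}[Gowda \cite{Gowda}] \label{thrm:Gowda}
Let $f$ be piecewise affine and $S(f) \ne \emptyset$. Then $0^+ S(f) \subseteq S(f^{\infty})$, and equality holds if and
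only if $f$ has a global error bound.
\end{theorem}

We also need two results from circuit complexity. The \textit{depth} of a circuit is the largest number of gates on a
path from an input to the output.

\begin{theorem}[H{\aa}stad \cite{Hastad}] \label{thrm:Hastad}
For every $h \ge 2$ there is $c_h > 0$ with the following property for all sufficiently large $n$. A circuit of depth at
most $h$ that consists of AND and OR gates of arbitrary fan-in, whose inputs are constants, variables, and negated
variables, and which computes the parity of $n$ variables, has at least $2^{c_h n^{1/(h-1)}}$ gates.
\end{theorem}

A \textit{monotone real circuit} is a circuit in which every gate applies a function $\R^2 \to \R$ that is nondecreasing
in both arguments. We identify a graph on the vertices $1, \ldots, n$ with a vector $a \in \{ 0, 1 \}^E$, where $E$ is
the set of all unordered pairs of distinct vertices.

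\begin{theorem}[Pudl\'{a}k \cite{Pudlak}] \label{thrm:Pudlak}
Let $k = \lfloor \frac18 (n / \log_2 n)^{2/3} \rfloor - 1$. A monotone real circuit that outputs $0$ on all
$k$-colourable graphs with $n$ vertices and outputs $1$ on all graphs with $n$ vertices containing a clique of size
$k + 1$ has $2^{\Omega((n / \log n)^{1/3})}$ gates.
\end{theorem}

This formulation can be found in \cite[Thm.~2]{GlaserPfetsch}. Finally, $\Ppoly$ is the class of languages recognised by
Boolean circuits of polynomial size. Since $3$-colourability is $\NP$-complete \cite{GareyJohnsonStockmeyer}, it has
such circuits if and only if $\NP \subseteq \Ppoly$. This inclusion would collapse the polynomial hierarchy
\cite{KarpLipton}.

\section{Global residuals and recession cones of three systems}
\label{sect:Systems}

\begin{definition}
A piecewise affine function $g \colon \R^d \to \R$ is a \textit{global residual} for a nonempty set
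$\Omega \subseteq \R^d$, if $S(g) = \Omega$ and $g$ has a global error bound.
\end{definition}

Piecewise affine functions are Lipschitz continuous, so for a global residual the function $[g]_+$ lies between two
positive multiples of $\dist(\cdot, \Omega)$. By Theorem~\ref{thrm:Gowda}, a piecewise affine function $g$ is a global
residual for $\Omega$ if and only if
\begin{equation} \label{eq:TwoSets}
  S(g) = \Omega, \qquad S(g^{\infty}) = 0^+ \Omega.
\end{equation}

Let $f = \min_{i \in I} f_i$, where each $f_i$ is a maximum of affine functions, and let $S(f) \ne \emptyset$. Put
$I_0 = \{ i \in I \mid S(f_i) \ne \emptyset \}$. Hoffman's theorem shows that the \textit{pruned function}
\begin{equation} \label{eq:Pruned}
  \widehat{f} = \min_{i \in I_0} f_i
\end{equation}
is a global residual for $S(f)$. This is the construction from the proof of \cite[Thm.~4]{Dolgopolik}. Together with
Gowda's theorem it describes what happens to a function that is not a global residual.

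\begin{proposition} \label{prp:Dichotomy}
Let $f$ be piecewise affine and $S(f) \ne \emptyset$. Then there is $C > 0$ such that
$\dist(x, S(f)) \le C (1 + \| x \|) [f]_+(x)$ for all $x$. If $f$ has no global error bound, then there is a ray on
which $[f]_+$ is bounded and $\dist(\cdot, S(f))$ grows linearly, and $\tau(f, B_R) = \Theta(1/R)$ as $R \to +\infty$.
\end{proposition}

\begin{proof}
Each $f_i$ with $i \notin I_0$ is positive and attains its infimum. Hence there are $\rho, \tau > 0$ such that
$[f]_+ \ge \min\{ [\widehat{f}]_+, \rho \} \ge \min\{ \tau \dist(\cdot, S(f)), \rho \}$. The first claim follows,
because the distance grows at most linearly.

If there is no global error bound, take $z \in S(f^{\infty}) \setminus 0^+ S(f)$ with $\| z \| = 1$. Since
$f - f^{\infty}$ is bounded, $[f]_+(Rz)$ is bounded for $R \ge 0$. On the other hand, for some $r$ one has
$\dist(Rz, S(f)) \ge R \dist(z, 0^+ S(f)) - r$, and the coefficient of $R$ is positive. Thus $\tau(f, B_R) = O(1/R)$.
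The opposite estimate is given by the first claim.
\end{proof}

In view of \eqref{eq:TwoSets}, we need short systems whose solution sets have complicated recession cones. A
\textit{disjunction} with $r$ terms is a constraint $\min\{ \ell_1, \ldots, \ell_r \} \le 0$ with affine functions
$\ell_j$.

Our first system has the variables $(x, t) \in \R^n \times \R$ and an integer parameter $m \ge 1$. Write
$\Sigma(x) = x_1 + \ldots + x_n$, and let $\Ogrid(n, m)$ be the solution set of
\begin{align}
  \min\big\{ x_i - j t, \: (j + \tfrac14) t - x_i \big\} &\le 0, && 1 \le i \le n, \enspace 1 \le j \le m,
  \label{eq:GridA}
  \\
  \min\big\{ \Sigma(x) - (j - \tfrac14) t, \: j t + 1 - \Sigma(x) \big\} &\le 0, && n \le j \le n m.
  \label{eq:GridB}
\end{align}
These are $2nm - n + 1$ two-term disjunctions.

\begin{lemma} \label{lem:Grid}
The set $\Omega = \Ogrid(n, m)$ is nonempty and has the following properties:
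\begin{enumerate}
\item $(p, 1) \notin 0^+ \Omega$ for every $p \in \{ 1, \ldots, m \}^n$;

\item $(s, 1) \in 0^+ \Omega$ for every $s \in (\frac12 \Z)^n \setminus \Z^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Suppose that the ray from $(x, t)$ in the direction $(p, 1)$ lies in $\Omega$. Along this ray the first term of
\eqref{eq:GridA} with $j = p_i$ is constant, while the second one tends to $+\infty$. Hence $x_i \le p_i t$ for all $i$.
In \eqref{eq:GridB} with $j = \Sigma(p)$ the first term tends to $+\infty$ and the second one is constant. Hence
$\Sigma(x) \ge \Sigma(p) t + 1$, which contradicts the sum of the preceding inequalities.

2. Choose $l$ with $s_l \notin \Z$, let $e_l$ be the corresponding unit vector, and consider the points
$(x, t) = (e_l + \lambda s, \lambda)$ with $\lambda \ge 4$. Constraint \eqref{eq:GridA} can fail only if
$j < x_i / t < j + 1/4$. This does not happen, as the fractional part of $x_i / t$ belongs to
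$\{ 0 \} \cup [1/2, 3/4]$. Next, $\Sigma(x) = \lambda \Sigma(s) + 1$. If $\Sigma(s) \ge j$, then the second term of
\eqref{eq:GridB} is nonpositive. Otherwise $\Sigma(s) \le j - 1/2$, and the first term is at most
$1 - \lambda / 4 \le 0$. So these points form a ray in $\Omega$; in particular, $\Omega \ne \emptyset$.
\end{proof}

The second system has the variables $x \in \R^n$ and $y = (y_1, \ldots, y_{n-1})$, where $n \ge 2$. With the convention
$y_0 = y_n = 1$, let $\Opar(n)$ be the solution set of
\begin{equation} \label{eq:Parity}
  \varphi_i(x, y) := \min_{\theta = \pm 1} \max\big\{ | y_i - \theta y_{i-1} |, \: - \theta x_i \big\} \le 0,
  \quad 1 \le i \le n.
\end{equation}
By distributivity, $\varphi_i$ is the maximum of nine minima of two affine functions. Thus \eqref{eq:Parity} is a system
of $9n$ two-term disjunctions with coefficients in $\{ 0, \pm 1 \}$.

\begin{lemma} \label{lem:Parity}
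One has $0^+ \Opar(n) = \{ (x, 0) \mid x_1 x_2 \cdots x_n \ge 0 \}$.
\end{lemma}

\begin{proof}
A point satisfies \eqref{eq:Parity} if and only if there is $\sigma \in \{ \pm 1 \}^n$ such that
$y_i = \sigma_i y_{i-1}$ and $\sigma_i x_i \ge 0$ for all $i$. These linear conditions are consistent exactly when
$\sigma_1 \cdots \sigma_n = 1$, and then they determine $y$. Therefore the recession cone is the union of the orthants
$\{ (x, 0) \mid \sigma_i x_i \ge 0 \: \forall i \}$ over all such $\sigma$, which is the stated set.
\end{proof}

The third system is a \textit{linear complementarity problem} (LCP) of order $N$, that is, a system
\[
  \xi \ge 0, \quad w := M \xi + q \ge 0, \quad \langle \xi, w \rangle = 0
\]
with $M \in \R^{N \times N}$ and $q \in \R^N$. A point $\xi$ is called \textit{feasible}, if $\xi \ge 0$ and $w \ge 0$.
The \textit{natural residual} of the problem is $\max_i | \min\{ \xi_i, w_i \} |$.

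Fix $n \ge 2$ and $k \ge 1$. Let $i$ range over the vertices $1, \ldots, n$, let $e = \{ i, j \}$ range over $E$, and
let $c$ range over the colours $1, \ldots, k$. The coordinates of $\xi$ and the matching coordinates of $w$ are as
follows:
\begin{equation} \label{eq:LCP}
\begin{array}{c|c|c|c|c|c|c}
  \xi & y_{ic} & t_e & x_e & v_{ic} & \alpha_{ec} & \gamma_i
  \\ \hline
  w & 0 & 0 & t_e & 1 - y_{ic} & 1 + t_e - y_{ic} - y_{jc} & \sum_c v_{ic} - 1
\end{array}
\end{equation}
The order is $N = 2nk + (k + 2) \binom{n}{2} + n$. All entries of $M$ and $q$ belong to $\{ 0, \pm 1 \}$, and $M$ is
strictly lower triangular. Denote the solution set by $\Ocol(n, k)$.

For a graph $a \in \{ 0, 1 \}^E$ let $z(a)$ be the vector with $x = a$ and all other coordinates zero. Let $\xi^0$ be
the vector with $v_{ic} = 1$ for all $i, c$ and all other coordinates zero. Put $\xi(a, R) = \xi^0 + R z(a)$.

\begin{lemma} \label{lem:Colouring}
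Let $\Omega = \Ocol(n, k)$ and $R \ge 1$. Then $\Omega \ne \emptyset$, and for every graph $a$:
\begin{enumerate}
\item $\xi(a, R)$ is a feasible point of $B_R$, and the vector $w$ at this point does not depend on $a$;

\item if $a$ is $k$-colourable, then $z(a) \in 0^+ \Omega$ and $\dist(\xi(a, R), \Omega) \le 1$;

\item if $a$ is not $k$-colourable, then $z(a) \notin 0^+ \Omega$ and $\dist(\xi(a, R), \Omega) \ge R$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. At $\xi(a, R)$ the six entries in the second row of \eqref{eq:LCP} are $0, 0, 0, 1, 1, k - 1$.

2. Let $\chi$ be a proper colouring of $a$. Put $y_{ic} = v_{ic} = 1$ if $c = \chi(i)$, put $t_{\{ i, j \}} = 1$ if
$\chi(i) = \chi(j)$, put $x = \lambda a$, and let the remaining coordinates be zero. For every $\lambda \ge 0$ this
point is feasible. It is a solution, since $t_e = 0$ on the edges of $a$ and $v_{ic} (1 - y_{ic}) = 0$. For
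$\lambda = R$ it is within distance $1$ of $\xi(a, R)$. Taking $a = 0$ one sees that $\Omega \ne \emptyset$.

3. Consider any solution $\xi$. For each vertex $i$ there is a colour $\chi(i)$ with $v_{i \chi(i)} > 0$, and then
$y_{i \chi(i)} = 1$ by complementarity. If $e = \{ i, j \}$ and $\chi(i) = \chi(j)$, then $t_e \ge 1$ and so $x_e = 0$.
As $\chi$ is not a proper colouring of $a$, one has $x_e = 0$ for some edge $e$ of $a$. This gives
$\| \xi - \xi(a, R) \| \ge R$. It also shows that $\xi + z(a)$ is not a solution, because its coordinates $x_e$ are
positive on all edges of $a$.
\end{proof}

\section{The size of global residuals}
\label{sect:Size}

We now estimate the size of a global residual in three increasingly expressive classes of formulas.

\subsection{Global residuals for systems of disjunctions}
\label{subsect:Disjunctions}

A system of disjunctions is the same as one inequality in max-min form. Denote by $\nu(N, d)$ the least number $\nu$
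with the following property: every consistent system of at most $N$ two-term disjunctions in $\R^d$ is equivalent to a
system of at most $\nu$ disjunctions that has a global error bound. The new disjunctions may have any number of terms
and arbitrary real coefficients.

\begin{theorem} \label{thrm:Disjunctions}
For all integers $n \ge 1$ and $N \ge 2n$ one has
\[
  \Big\lfloor \frac{N}{2n} \Big\rfloor^n \le \nu(N, n + 1) \le N + 2 \Big( \frac{4 e N}{n} \Big)^n.
\]
In particular, $(N / 4n)^n \le \nu(N, n + 1) \le (33 N / n)^n$.
\end{theorem}

\begin{proof}
\textbf{Lower bound.} Let $m = \lfloor N / 2n \rfloor$, so that $\Omega = \Ogrid(n, m)$ is defined by at most $N$
two-term disjunctions. Suppose that $g = \max\{ c_1, \ldots, c_r \}$ is a global residual for $\Omega$, where each $c_l$
is a minimum of affine functions. By \eqref{eq:TwoSets}, the complement of $0^+ \Omega$ is the union of the sets
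$U_l = \{ z \mid c_l^{\infty}(z) > 0 \}$. These sets are convex, and by Lemma~\ref{lem:Grid} they cover the $m^n$ points
$(p, 1)$, $p \in \{ 1, \ldots, m \}^n$.

Assume that some $U_l$ contains two distinct points $(p, 1)$ and $(p', 1)$ of this kind. Let $\delta \ge 1$ be the
greatest common divisor of the coordinates of $p' - p$. The integer vector $(p' - p) / \delta$ has an odd coordinate.
Hence
\[
  s = p + \frac{p' - p}{2 \delta} \in (\tfrac12 \Z)^n \setminus \Z^n.
\]
By convexity $(s, 1) \in U_l$, whereas $(s, 1) \in 0^+ \Omega$ by Lemma~\ref{lem:Grid}. This contradiction proves that
$r \ge m^n$.

\textbf{Upper bound.} Let $f$ be the maximum of the left-hand sides of $N$ two-term disjunctions (repeat a constraint,
if there are fewer), let $\ell_1, \ldots, \ell_{2N}$ be their terms, and let $\Omega = S(f) \ne \emptyset$. For
$z \notin 0^+ \Omega$ put $T(z) = \{ j \mid \ell_j^{\infty}(z) > 0 \}$.

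We claim that for every $x \in \Omega$ there is $j \in T(z)$ with $\ell_j(x) \le 0$. Otherwise every term that is
nonpositive at $x$ would stay nonpositive at $x + \lambda z$ for all $\lambda \ge 0$, and this ray would lie in
$\Omega$. Thus, if $\mathcal{T}$ is the family of all sets $T(z)$, then the function
\[
  g = \max\Big( \{ f \} \cup \Big\{ \min_{j \in T} \ell_j \Bigm\vert T \in \mathcal{T} \Big\} \Big)
\]
satisfies $S(g) = \Omega$. By construction $g^{\infty}(z) > 0$ for every $z \notin 0^+ \Omega$, so $g$ is a global
residual by Theorem~\ref{thrm:Gowda}. It corresponds to a system of $N + |\mathcal{T}|$ disjunctions.

To estimate $|\mathcal{T}|$, let $\phi(K, n)$ be the largest possible number of sign vectors of $K$ affine functions on
$\R^n$. The points at which $K - 1$ functions have prescribed signs form a convex set. One more nonconstant function
splits this set into at most three parts, and does so only if its zero hyperplane meets the set. Hence
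$\phi(K, n) \le \phi(K - 1, n) + 2 \phi(K - 1, n - 1)$. As $\phi(0, n) = \phi(K, 0) = 1$, induction gives
$\phi(K, n) \le \sum_{i = 0}^n 2^i \binom{K}{i}$, and this sum is at most $(2 e K / n)^n$ for $K \ge n$.

Choose one vector $z$ for each member of $\mathcal{T}$. These vectors are nonzero, so there is a linear form that
vanishes at none of them. After positive rescaling they lie in the two $n$-dimensional affine hyperplanes on which this
form equals $\pm 1$. Therefore $|\mathcal{T}| \le 2 \phi(2N, n) \le 2 (4 e N / n)^n$.

The last assertion follows from $\lfloor N / 2n \rfloor \ge N / 4n$, $N \le (4 e N / n)^n$, and $12 e < 33$.
\end{proof}

\begin{example}
In fixed dimension $d \ge 2$ one has $\nu(N, d) = \Theta(N^{d-1})$. So the price of a global error bound is linear in
the plane and quadratic in $\R^3$. At the other extreme, $\Ogrid(n, 2)$ is defined by $3n + 1$ two-term disjunctions,
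while every equivalent system of disjunctions with a global error bound has at least $2^n$ constraints.
\end{example}

The lower bound depends on keeping the original variables, as the next result shows.

\begin{proposition}
Let $\Omega \subseteq \R^d$ be the solution set of a consistent system of $N$ two-term disjunctions. Then $\Omega$ is a
coordinate projection of the solution set of a system of $4N$ two-term disjunctions and $4d$ linear inequalities in
$\R^{2d + 1}$ that has a global error bound.
\end{proposition}

\begin{proof}
Let the given constraints be $\min\{ \ell_{i1}, \ell_{i2} \} \le 0$. For $\kappa \in \{ 1, 2 \}^N$ put
$P_{\kappa} = \{ x \mid \ell_{i \kappa_i}(x) \le 0 \: \forall i \}$, and choose $C$ so that $B_C$ meets every nonempty
$P_{\kappa}$. For $(x, u, t) \in \R^d \times \R^d \times \R$ define
\begin{align*}
  \psi_{ij}(x, u, t) &= \max\{ \ell_{ij}(x), \: \ell_{ij}^{\infty}(u) + t \ell_{ij}(0) \},
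  \\
  g &= \max\Big\{ \max_i \min\{ \psi_{i1}, \psi_{i2} \}, \: \| x \| - t, \: \| u \| - C t \Big\}.
\end{align*}
By distributivity, $g$ is the maximum of the left-hand sides of a system of the stated size. The set $S(g)$ is the union
of the polyhedra $Q_{\kappa}$ given by $\psi_{i \kappa_i} \le 0$ for all $i$, $\| x \| \le t$, and $\| u \| \le C t$.
The polyhedron $Q_{\kappa}$ projects onto $P_{\kappa}$: for $x \in P_{\kappa}$ take $t = \| x \|$ and $u = t x'$ with
$x' \in P_{\kappa} \cap B_C$.

Let $g^{\infty}(x, u, t) \le 0$. Then $t \ge 0$, and $t = 0$ forces $(x, u, t) = 0$. If $t > 0$, choose $\kappa$ with
$\psi_{i \kappa_i}^{\infty}(x, u, t) \le 0$ for all $i$. Then $u / t \in P_{\kappa}$. Hence $Q_{\kappa}$ is nonempty and
$(x, u, t) \in 0^+ Q_{\kappa}$. It remains to apply Theorem~\ref{thrm:Gowda}.
\end{proof}

The lifted residual is not a function of $x$ alone. To obtain a two-sided estimate of $\dist(x, \Omega)$ from it, one
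still has to find suitable $u$ and $t$.

\subsection{Global residuals of bounded depth}
\label{subsect:Depth}

One may hope to avoid the blow-up by nesting maxima and minima. A \textit{min/max circuit} is a circuit whose inputs are
affine functions with arbitrary real coefficients and whose gates take the maximum or the minimum of any number of
arguments. Its \textit{size} is the number of gates; the affine inputs are not counted. Min-max and max-min forms are
circuits of depth two.

\begin{theorem} \label{thrm:Depth}
Fix $h \ge 2$. The least size of a min/max circuit of depth at most $h$ that computes a global residual for $\Opar(n)$
is $2^{\Theta(n^{1/(h-1)})}$ as $n \to \infty$, with constants depending only on $h$.
\end{theorem}

\begin{proof}
\textbf{Lower bound.} Let such a circuit compute a global residual $g$. If each input $\ell$ is replaced by
$\ell^{\infty}$, it computes $g^{\infty}$. For $\sigma \in \{ \pm 1 \}^n$ and $\varepsilon > 0$ consider the point
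\[
  z_{\sigma} = \big( (\sigma_1 \varepsilon, \sigma_2 \varepsilon^2, \ldots, \sigma_n \varepsilon^n), 0 \big).
\]
For an input $\ell$ one has $\ell^{\infty}(z_{\sigma}) = \sum_i b_i \sigma_i \varepsilon^i$, where $b_i$ is the
coefficient of $x_i$ in $\ell$. There are finitely many inputs, so one can fix $\varepsilon$ so small that each of these
sums either vanishes identically or has, for every $\sigma$, the sign of its first nonzero term. Then the truth value of
the inequality $\ell^{\infty}(z_{\sigma}) \le 0$ is either constant or a literal in one variable $\sigma_i$.

A maximum is nonpositive if and only if all its arguments are, and a minimum is nonpositive if and only if some argument
is. Replace the inputs by the above constants and literals, the maxima by AND gates, and the minima by OR gates. The
resulting Boolean circuit has the same size and depth, and it decides whether $g^{\infty}(z_{\sigma}) \le 0$. By
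\eqref{eq:TwoSets} and Lemma~\ref{lem:Parity} this happens exactly when $\sigma_1 \cdots \sigma_n = 1$.
Theorem~\ref{thrm:Hastad} gives the lower bound.

\textbf{Upper bound.} We use a real-valued version of the standard circuit for parity. For $u \in \R^r$ let
\[
  \beta(u) = \sign(u_1) \cdots \sign(u_r) \min_j | u_j |.
\]
For $\theta = \pm 1$, with $\sigma$ ranging over $\{ \pm 1 \}^r$, one has
\begin{equation} \label{eq:Beta}
  \theta \beta(u) = \max_{\sigma_1 \cdots \sigma_r = \theta} \: \min_j \sigma_j u_j
  = \min_{\sigma_1 \cdots \sigma_r = - \theta} \: \max_j (- \sigma_j u_j).
\end{equation}
By continuity it suffices to check the first equality when all $u_j \ne 0$. If the product of the signs of the $u_j$ is
$\theta$, the maximum is attained at $\sigma_j = \sign(u_j)$. Otherwise every admissible $\sigma$ makes some
$\sigma_j u_j$ negative, and the best choice does so only at a coordinate of the smallest modulus. The second equality
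is the first one for $- \theta$, multiplied by $-1$.

If the coordinates are split into groups, then $\beta(u)$ equals $\beta$ applied to the values of $\beta$ on the groups.
Let $r = \lceil n^{1/(h-1)} \rceil$, and take a rooted tree with the leaves $x_1, \ldots, x_n$, all at distance $h - 1$
from the root, in which each node has at most $r$ children. At every inner node compute both $\beta$ and $- \beta$ from
the corresponding values at its children by \eqref{eq:Beta}. Use the max-min formula at even distances from the root and
the min-max formula at odd ones. The lower layer of gates of a node and the upper layer of its children perform the same
operation and can be merged. This gives a circuit for $- \beta(x)$ of depth $2(h - 1) - (h - 2) = h$ and size
$O(h n 2^r)$, whose output gate is a maximum.

Adding $9n$ gates for the functions in \eqref{eq:Parity}, one obtains a circuit of depth $h$ for
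\[
  g(x, y) = \max\{ \varphi_1(x, y), \ldots, \varphi_n(x, y), \: - \beta(x) \}.
\]
Since $x_1 \cdots x_n \ge 0$ on $\Opar(n)$, one has $S(g) = \Opar(n)$. If $g^{\infty}(x, y) \le 0$, then
$\beta(x) \ge 0$ and $| y_i | = | y_{i-1} |$ for all $i$, where now $y_0 = y_n = 0$. Thus $y = 0$, and
$(x, y) \in 0^+ \Opar(n)$ by Lemma~\ref{lem:Parity}. By Theorem~\ref{thrm:Gowda}, $g$ is a global residual.
\end{proof}

\subsection{Global residuals of unbounded depth}
\label{subsect:Programs}

It remains to consider expressions with arithmetic operations and unlimited nesting.

\begin{definition}
A \textit{program of length} $s$ for $f \colon \R^d \to \R$ is a sequence of $s$ functions that ends with $f$ and in
which each member is either an affine function (an \textit{input}) or has one of the forms $u + v$, $u - v$, $[u]_+$
with earlier members $u, v$. The program is \textit{integer}, if its inputs are among $1, x_1, \ldots, x_d$.
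\end{definition}

A maximum or a minimum of two members takes three steps, so every piecewise affine function has a program.
Multiplication by an integer is performed by repeated doubling and addition. Consequently, a ReLU network with rational
weights has, up to a positive factor, an integer program of length polynomial in its encoding length. The inputs of a
general program may have arbitrary real coefficients, but multiplication of an intermediate result by a real number is
not an admissible step.

\begin{theorem} \label{thrm:Programs}
The following three statements are equivalent:
\begin{enumerate}
\item $\NP \subseteq \Ppoly$; \label{st:NP}

\item there is a polynomial $\pi$ such that, whenever $f$ has an integer program of length $s$ and
$S(f) \ne \emptyset$, the set $S(f)$ has a global residual with an integer program of length at most $\pi(s)$;
\label{st:All}

\item there is a polynomial $\pi$ such that for every $n \ge 2$ the set $\Ocol(n, 3)$ has a global residual with a
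program, not necessarily integer, of length at most $\pi(n)$. \label{st:LCP}
\end{enumerate}
\end{theorem}

The proof rests on three lemmas. The first one expresses the pruning operation \eqref{eq:Pruned} in terms of a program.
Let $[u_1]_+, \ldots, [u_r]_+$, $r \ge 1$, be the steps of a program for $f$ at which a positive part is taken. For
$\sigma \in \{ \pm 1 \}^r$ put
\[
  P_{\sigma} = \{ x \mid f(x) \le 0, \: \sigma_j u_j(x) \ge 0 \: \forall j \}, \qquad
  \mathcal{A} = \{ \sigma \mid P_{\sigma} \ne \emptyset \}.
\]
The \textit{$\sigma$-linearisation} of the program is obtained by replacing the $j$th operation $[\cdot]_+$ by the
identity if $\sigma_j = 1$, and by the zero map if $\sigma_j = -1$. In place of $u_j$ and $f$ it computes affine
functions $u_j^{\sigma}$ and $f^{\sigma}$.

\begin{lemma} \label{lem:Pruning}
Let $S(f) \ne \emptyset$. Then
\begin{equation} \label{eq:Cell}
  P_{\sigma} = \{ x \mid f^{\sigma}(x) \le 0, \: \sigma_j u_j^{\sigma}(x) \ge 0 \: \forall j \}.
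\end{equation}
Moreover, define a function of $2r$ variables $p_{j, \theta}$, $1 \le j \le r$, $\theta = \pm 1$, by
\[
  \Lambda(p) = \min_{\sigma \in \mathcal{A}} \: \max_{1 \le j \le r} p_{j, \sigma_j},
\]
and let $p_{j, \theta}(x) = - \theta u_j(x)$. Then $g(x) = \max\{ f(x), \Lambda(p(x)) \}$ is a global residual for
$S(f)$.
\end{lemma}

\begin{proof}
Let $x$ belong to either side of \eqref{eq:Cell}. If the program and its $\sigma$-linearisation agree at $x$ before the
$j$th positive part, then $u_j(x) = u_j^{\sigma}(x)$, and the sign condition shows that they agree at this step as well.
By induction they agree at all steps, which proves \eqref{eq:Cell}.

Apply the same argument to the program in which every input is replaced by its linear part. It shows that the set
\[
  K_{\sigma} = \{ z \mid f^{\infty}(z) \le 0, \: \sigma_j u_j^{\infty}(z) \ge 0 \: \forall j \}
\]
is the solution set of the homogeneous version of the linear system in \eqref{eq:Cell}. Hence
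$K_{\sigma} = 0^+ P_{\sigma}$ for $\sigma \in \mathcal{A}$. From the definition of $g$ one now gets
\[
  S(g) = \bigcup_{\sigma \in \mathcal{A}} P_{\sigma} = S(f), \qquad
  S(g^{\infty}) = \bigcup_{\sigma \in \mathcal{A}} K_{\sigma} = 0^+ S(f),
\]
which is \eqref{eq:TwoSets}.
\end{proof}

The family $\mathcal{A}$ may be exponentially large. The next lemma shows that it is enough to evaluate $\Lambda$
efficiently on Boolean vectors. Its proof implements the formula for the Lov\'{a}sz extension \cite{Lovasz}.

\begin{lemma} \label{lem:Extension}
Let $\Lambda \colon \R^K \to \R$ be obtained from the coordinate functions by taking maxima and minima. If the
restriction of $\Lambda$ to $\{ 0, 1 \}^K$ is computed by a Boolean circuit with $t$ gates of the types NOT, binary AND,
and binary OR, then $\Lambda$ has an integer program of length $O(K (K + t))$.
\end{lemma}

\begin{proof}
With $O(K^2)$ maxima and minima one sorts the coordinates of $p$ into $q_1 \le \ldots \le q_K$. For $1 \le i < K$ let
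$c_i(v) = \min\{ \max\{ v, q_i \}, q_{i+1} \}$, and compute $c_i(p_1), \ldots, c_i(p_K)$. No coordinate lies strictly
between $q_i$ and $q_{i+1}$. Hence $c_i(p_j) = q_i + (q_{i+1} - q_i) b_j$ for some $b \in \{ 0, 1 \}^K$.

Run the Boolean circuit on these $K$ numbers, interpreting AND as the minimum, OR as the maximum, and NOT as the map
$v \mapsto q_i + q_{i+1} - v$. By induction, a gate whose Boolean value on $b$ is $\eta$ produces
$q_i + (q_{i+1} - q_i) \eta$. As $\Lambda$ commutes with every nondecreasing map of $\R$ applied to all coordinates, the
output equals
\[
  q_i + (q_{i+1} - q_i) \Lambda(b) = \Lambda\big( c_i(p_1), \ldots, c_i(p_K) \big) = c_i(\Lambda(p)).
\]
Thus $c_i(\Lambda(p))$ is obtained in $O(K + t)$ steps. Finally, $q_1 \le \Lambda(p) \le q_K$, and therefore
\[
  \Lambda(p) = q_1 + \sum_{i = 1}^{K - 1} \big( c_i(\Lambda(p)) - q_i \big). \qedhere
\]
\end{proof}

In the opposite direction we have to remove real coefficients. The argument is the one used in \cite{Koiran,Maass}.

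\begin{lemma} \label{lem:Elimination}
If $g \colon \R^K \to \R$ has a program of length $s$, then the set $\{ a \in \{ 0, 1 \}^K \mid g(a) \le 0 \}$ is
recognised by a Boolean circuit whose size is bounded by a fixed polynomial in $s + K$.
\end{lemma}

\begin{proof}
Collect the coefficients of all inputs into a vector $\omega \in \R^L$, where $L \le s (K + 1)$. Call the arguments of
the operations $[\cdot]_+$ and the output the \textit{tested values}. For each $a \in \{ 0, 1 \}^K$ record which tested
values are positive at $a$. Linearise the program according to this record, evaluate it at $a$, and regard the
coefficients as an unknown vector $\omega'$. Each tested value becomes a linear form in $\omega'$ with integer
coefficients of modulus at most $2^s$. Require this form to be at least $1$ if the value was recorded as positive, and
at most $0$ otherwise.

Taken over all $a$, these requirements form a finite linear system, which is satisfied by a large positive multiple of
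$\omega$. A minimal face of its solution set is an affine subspace given by at most $L$ of the inequalities turned into
equations. By Cramer's rule it contains a rational point whose bit length is polynomial in $s + L$, regardless of the
number of inequalities (cf. \cite[Thm.~10.2]{Schrijver}). Multiplying this point by a common denominator one gets an
integer solution $\omega'$ of polynomial bit length.

By induction on the steps, the original program with the coefficients $\omega'$ reproduces the record at every $a$. In
particular, its output is nonpositive if and only if $g(a) \le 0$. This computation consists of polynomially many
additions, subtractions, and sign tests of integers of polynomial bit length, and so it is carried out by a Boolean
circuit of polynomial size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:Programs}]
\ref{st:NP} ${}\implies{}$ \ref{st:All}. Let $\Pi$ be an integer program of length $s$ for $f$. If it takes no positive
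parts, then $f$ is affine and is itself a global residual. Otherwise consider the function $\Lambda$ from
Lemma~\ref{lem:Pruning}. For $b \in \{ 0, 1 \}^{2r}$ one has $\Lambda(b) = 0$ if and only if there is $\sigma$ such that
$b_{j, \sigma_j} = 0$ for all $j$ and the linear system in \eqref{eq:Cell} is consistent. This system involves at most
$s$ variables, which we may renumber as $x_1, \ldots, x_s$. Its coefficients are integers of modulus at most $2^s$ that
can be computed from $(\Pi, \sigma)$ in polynomial time. Since linear feasibility is decidable in polynomial time
\cite{Schrijver}, the pairs $(\Pi, b)$ for which such a $\sigma$ exists form a language in $\NP$.

By assumption this language has circuits of polynomial size. Fixing the input bits that encode $\Pi$ and negating the
output, one obtains a circuit of size polynomial in $s$ for the restriction of $\Lambda$ to Boolean vectors. By
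Lemma~\ref{lem:Extension}, the global residual from Lemma~\ref{lem:Pruning} has an integer program of length polynomial
in $s$.

\ref{st:All} ${}\implies{}$ \ref{st:LCP}. The natural residual of problem \eqref{eq:LCP} with $k = 3$ has an integer
program of length $O(n^2)$.

\ref{st:LCP} ${}\implies{}$ \ref{st:NP}. Let $g$ be a global residual for $\Ocol(n, 3)$ with a program of length at most
$\pi(n)$. The map $a \mapsto z(a)$ extends to a linear map on $\R^E$, so the function $a \mapsto g^{\infty}(z(a))$ has a
program of the same length. By \eqref{eq:TwoSets} and Lemma~\ref{lem:Colouring}, it is nonpositive at a graph $a$ if and
only if $a$ is $3$-colourable. Lemma~\ref{lem:Elimination} now yields Boolean circuits of polynomial size for
$3$-colourability.
\end{proof}

\begin{remark}
The lower bounds in this section use only the second equality in \eqref{eq:TwoSets}. For a finite union of polyhedra $Q$
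one has $z \in 0^+ Q$ if and only if $\dist(Rz, Q)$ is bounded for $R \ge 0$. Hence these bounds remain valid for every
function $g$ of the respective class that has a global error bound and whose set $S(g)$ is merely at a finite Hausdorff
distance from $\Omega$.
\end{remark}

\section{Systems of equalities and inequalities and complementarity problems}
\label{sect:Applications}

We first restate the unconditional bounds for systems of the kind studied in \cite[Sect.~5]{Dolgopolik}. Let $F$ and $G$
be piecewise affine maps, and put
\[
  \Omega = \{ x \mid F(x) = 0, \: G(x) \le 0 \}, \qquad \varphi(x) = \| F(x) \| + \sum_j [G_j]_+(x).
\]
Suppose that each component of $F$ and $G$ is written in one of the forms from Theorem~\ref{thrm:Forms}. Let $L$ be the
total number of affine functions in these representations, counted with repetitions.

\begin{theorem}
There are absolute constants $c > 0$ and $n_0$ with the following property. Suppose that one of two conditions is
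satisfied:
\begin{enumerate}
\item $\Omega = \Ogrid(n, m)$, all components are in DC form, and $L < m^n$;

\item $\Omega = \Opar(n)$ with $n \ge n_0$, each component is in any of the three forms, and $L < 2^{c \sqrt{n}}$.
\end{enumerate}
Then there is a ray on which $\varphi$ is bounded and $\dist(\cdot, \Omega)$ grows linearly, and
$\tau(\varphi, B_R) = \Theta(1/R)$ as $R \to + \infty$.
\end{theorem}

\begin{proof}
Let $g$ be the maximum of all functions $F_i$, $- F_i$, and $G_j$. Then $S(g) = S(\varphi) = \Omega$, and $[g]_+$ and
$\varphi$ are within constant factors of each other. By Proposition~\ref{prp:Dichotomy} it suffices to show that $g$ is
not a global residual.

For a component $H = \max_{i \in I} \ell_i + \min_{j \in J} \ell'_j$ in DC form one has
\[
  H = \max_{i \in I} \min_{j \in J} (\ell_i + \ell'_j), \qquad
  - H = \max_{j \in J} \min_{i \in I} (- \ell_i - \ell'_j).
\]
Thus, in the first case $g$ is the maximum of at most $L$ minima of affine functions, and the proof of the lower bound
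in Theorem~\ref{thrm:Disjunctions} applies. In the second case every component and its negative have min/max circuits of
depth two, and $g$ has a min/max circuit of depth three and size at most $4L + 1$. The claim follows from
Theorem~\ref{thrm:Depth} with $h = 3$.
\end{proof}

Residuals for complementarity problems are often not piecewise affine, but the usual ones share another feature.

\begin{definition}
A function on the feasible set of an LCP of order $N$ has \textit{monotone length} at most $s$, if it can be obtained
from the $2N$ coordinates of $\xi$ and $w$ in at most $s$ steps, each of which applies to two available functions a map
$[0, +\infty)^2 \to [0, +\infty)$ that is nondecreasing in both arguments.
\end{definition}

The maps may depend on $M$ and $q$ and need not be continuous. Constants and nondecreasing maps of one argument are
special cases.

\begin{example}
On the feasible set the natural residual equals $\max_i \min\{ \xi_i, w_i \}$ and has monotone length $O(N)$. The same
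length suffices for the gap $\langle \xi, w \rangle$ and its square root, which appear in \cite{MangasarianShiau}, for
any $\ell_p$ norm of the Fischer--Burmeister values $\xi_i + w_i - \sqrt{\xi_i^2 + w_i^2}$ \cite{Fischer}, and for
sums and products of a bounded number of these functions. Furthermore, the solution set is the union of $2^N$ polyhedra,
obtained by choosing which of $\xi_i$ and $w_i$ vanishes for each $i$. Applying \eqref{eq:Pruned} to this description,
one sees that every solvable LCP has a global residual whose restriction to the feasible set has monotone length
$O(N 2^N)$.
\end{example}

For this class no complexity assumption and no bound on the depth are needed.

\begin{theorem} \label{thrm:Monotone}
Let $n$ be sufficiently large, $k = \lfloor \frac18 (n / \log_2 n)^{2/3} \rfloor - 1$, $\Omega = \Ocol(n, k)$, and let
$N$ be the order of problem \eqref{eq:LCP}. Then for every function $g$ of monotone length at most $2^{N^{1/9}}$ and
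every $R \ge 1$ there are feasible points $\xi, \xi' \in B_R$ such that
\[
  \dist(\xi, \Omega) \le 1, \qquad \dist(\xi', \Omega) \ge R, \qquad g(\xi') \le g(\xi).
\]
In particular, if $\tau \dist(\cdot, \Omega) \le g \le C \dist(\cdot, \Omega)$ at all feasible points of $B_R$ for some
$\tau, C > 0$, then $C / \tau \ge R$.
\end{theorem}

\begin{proof}
Suppose that for some $g$ and $R$ there are no such points. By Lemma~\ref{lem:Colouring},
\[
  g(\xi(a, R)) < g(\xi(a', R))
\]
whenever $a$ is $k$-colourable and $a'$ is not. Hence a fixed threshold separates the values of $g(\xi(a, R))$ on these
two finite classes of graphs.

By the same lemma, every coordinate of $\xi$ and $w$ at the point $\xi(a, R)$ is either independent of $a$ or equal to
$R a_e$ for some $e$. Each of them is therefore computed from $a$ by one nondecreasing gate. Extend the maps used in the
computation of $g$ to $\R^2$ by first taking the positive parts of their arguments, and append a threshold gate. The
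result is a monotone real circuit with at most $2^{N^{1/9}} + 2N + 1$ gates that outputs $0$ on $k$-colourable graphs
and $1$ on all other graphs, including those with a clique of size $k + 1$.

For large $n$ one has $N \le n^{8/3}$, so that $N^{1/9} \le n^{8/27} = o\big( (n / \log n)^{1/3} \big)$. This
contradicts Theorem~\ref{thrm:Pudlak} once $n$ exceeds an absolute constant. The last assertion follows from
$\tau R \le g(\xi') \le g(\xi) \le C$.
\end{proof}

\begin{remark}
By Proposition~\ref{prp:Dichotomy}, the natural residual of a fixed solvable LCP satisfies the two-sided estimate on
$B_R$ with $C / \tau = O(R)$. For the problems in Theorem~\ref{thrm:Monotone} it is therefore optimal, as regards the
order of growth in $R$, among all residuals of monotone length at most $2^{N^{1/9}}$. The matrices of these problems are
strictly triangular, so $M + \varepsilon I$ is a $P$-matrix for every $\varepsilon > 0$. After this arbitrarily small
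perturbation the natural residual itself has a global error bound \cite{MathiasPang}.
\end{remark}

\end{document}
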